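\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for Assembling Tensor Trains\\ from Two-Sided Gaussian Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Streaming tensor train approximation (STTA) sketches a tensor of order $d$ and then assembles an approximation from the sketches alone. We show how much any other assembly can gain when the sketching matrices are independent and Gaussian, with $k$ columns on one side and $\ell\ge k$ on the other. Let $3\le r\le k$ and $d\ge C\log\ell$, and let all modes have size two. For every procedure that sees the sketches and reads at most $2^{d/10}$ entries of the sketching matrices, there is an input on which, with probability at least $9/10$, its squared error is at least $c\,dr/(k\log(2\ell/r))$ times that of the best tensor train of rank $r$. Running time and output rank are unrestricted. For $k>2r$ and $\ell>3k$, the worst-case mean squared error ratio of STTA itself is of order $1+dr/k$. Its assembly is therefore optimal in this class up to a logarithm, and up to a constant when $\ell=O(r)$. The limit on reading cannot be dropped: an inefficient assembly that reads all entries attains the ratio $1+\varepsilon$ with $k=O(\varepsilon^{-2}r^2\log(d/\varepsilon))$.
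\end{abstract}

\section{Introduction}

This work studies how accurately a tensor $\mc T\in\R^{n_1\times\cdots\times n_d}$ can be approximated from the data kept by the streaming tensor train approximation (STTA) of Kressner, Vandereycken and Voorhaar~\cite{KVV}. We measure the accuracy against $\tau_r(\mc T)$, the smallest Frobenius error of an approximation in the tensor train (TT) format~\cite{Ose} with all ranks at most $r$. Our interest is in the dependence on the order $d$.

STTA extends the generalized Nystr\"om method for matrices~\cite{CW,TYUC,Nak} and has two phases. The \emph{sketching} phase draws dimension reduction matrices (DRMs) $X_\mu$ with $k$ columns and $Y_\mu$ with $\ell\ge k$ columns, for $1\le\mu<d$. With $Y_0=X_d=1$, it computes from the unfoldings $\mc T^{\le\mu}$ the matrices
\begin{equation}\label{eq:sketch}
 \Omega_\mu=Y_\mu^\top\mc T^{\le\mu}X_\mu\quad(1\le\mu<d),\qquad
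 \Psi_\mu=(Y_{\mu-1}^\top\otimes I)\,\mc T^{\le\mu}X_\mu\quad(1\le\mu\le d).
\end{equation}
The \emph{assembly} phase contracts $\Psi_1,\Omega_1^\dagger,\Psi_2,\dots,\Omega_{d-1}^\dagger,\Psi_d$ into a tensor train $\tilde{\mc T}$. Throughout this paper the DRMs are independent Gaussian matrices, which is the setting of the error bound in~\cite[Theorem~3.2]{KVV}. Most of these DRMs have exponentially many entries, and for sparse data the few that are needed are generated on demand~\cite[\S4.1]{KVV}. It is thus important that the assembly does not have to multiply by the DRMs.

For fixed $k$ and $\ell$, the constant in the error bound of~\cite{KVV} grows exponentially with $d$. The experiments in~\cite[\S5.7]{KVV} suggest growth like $\sqrt d$. Even that may seem avoidable, because the assembly uses each $\Omega_\mu$ only locally and the output rank $k$ is larger than $r$. One could regularize the pseudoinverses, correct their bias, or fit all cores jointly. We ask how much such changes can achieve.

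Later work on tensor train sketching has concentrated on upper bounds. Bucci and Verzella~\cite{BV} carry the method and the proof of~\cite{KVV} over to tree tensor networks. Yu, Pan, Jian and Cai~\cite{YPJC} analyze a two-sided method with power iterations. Cazeaux, Dupuy and Figueroa Justiniano~\cite{CDF} prove quasi-optimality of one-sided TT rounding with structured DRMs. Mahankali, Woodruff and Zhang~\cite{MWZ} obtain the error $(1+\varepsilon)\tau_r(\mc T)$ at output rank $O(\varepsilon^{-1}dr\log d)$, with different sketching maps that are also applied to the computed cores. On the side of lower bounds, Clarkson and Woodruff~\cite{CW} bound the memory needed to approximate a streamed matrix. The closest precedents for our question concern least squares. Pilanci and Wainwright~\cite{PW} and Sridhar, Pilanci and \"Ozg\"ur~\cite{SPO} bound from below the error of every estimator that sees only the sketched problem. We know of no result of this kind for the sketches~\eqref{eq:sketch}.

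Our main result, Theorem~\ref{thm:main}, covers every procedure that receives~\eqref{eq:sketch} and adaptively reads at most $2^{d/10}$ entries of the DRMs. If $3\le r\le k\le\ell$ and $d\ge C\log\ell$, then there is a tensor with modes of size two for which the output $\hat{\mc T}$ satisfies
\begin{equation}\label{eq:intro}
 \|\hat{\mc T}-\mc T\|_F^2\ \ge\ c\,\frac{d\,r}{k\log(2\ell/r)}\;\tau_r(\mc T)^2
\end{equation}
with probability at least $9/10$. In the usual regime $\ell=O(r)$, a loss of order $\sqrt d$ is therefore unavoidable, even with unlimited computing time and output rank. For $\ell=O(k)$, a loss independent of $d$ requires $k=\Omega(dr/\log d)$. The sketches then hold $\Omega(d^3r^2/\log^2d)$ numbers, whereas the best approximation has $O(dr^2)$ parameters.

Two further results show that~\eqref{eq:intro} is nearly sharp and that a limit on reading is needed. If in addition $k>2r$ and $\ell>3k$, the worst-case ratio $\E\|\tilde{\mc T}-\mc T\|_F^2/\tau_r(\mc T)^2$ of STTA is of exact order $1+dr/k$ (Theorem~\ref{thm:upper} and Proposition~\ref{prop:stta}). A procedure that reads the DRMs in full can do with far fewer columns (Theorem~\ref{thm:full}). For modes of size two, fixed $r\ge3$ and $\ell=3k+1$, the number of columns needed for an error $O(\tau_r(\mc T))$ is as follows.
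\begin{center}
\begin{tabular}{lc}
\toprule
Assembly & Columns $k$\\
\midrule
STTA & $\Theta(d)$\\
Any procedure reading at most $2^{d/10}$ entries of the DRMs & $\Omega(d/\log d)$\\
Best procedure reading all entries & $O(\log d)$\\
\bottomrule
\end{tabular}
\end{center}

The reason for~\eqref{eq:intro} is that each sketch links only two consecutive members of the sequence $X_1,Y_1,X_2,Y_2,\dots$. A correlation between two modes has to be traced through all DRMs between them. We add to the tensor a single term of squared norm $O(k)$ that makes this information decay geometrically with the distance. The same term hides short-range correlations along the whole train, and their total squared norm grows linearly with $d$.

\subsection{Notation and preliminaries}

The unfolding $\mc T^{\le\mu}$ is the matrix whose rows are indexed by the first $\mu$ modes and whose columns are indexed by the others. We refer to $\mu$ as a \emph{cut}. A tensor has TT rank at most $r$ if all its unfoldings have rank at most $r$. These tensors form a closed set, so $\tau_r(\mc T)$ is attained. The letters $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm.

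A matrix is Gaussian if its entries are independent standard normal variables. For a Gaussian $p\times q$ matrix $G$ and fixed $A,B$, we have
\begin{equation}\label{eq:gauss}
 \E\|AGB\|_F^2=\|A\|_F^2\|B\|_F^2,\qquad \E\,(G^\top G)^{-1}=\frac{I_q}{p-q-1}\quad\text{if }p\ge q+2.
\end{equation}
This follows from~\cite[Propositions~10.1 and~10.2]{HMT} and orthogonal invariance.

We write $\KL$ for the Kullback--Leibler divergence and $\mathrm I$ for mutual information. We use their chain rules, convexity, the data processing inequality and Pinsker's inequality~\cite{CT}. We also need the following form of Fano's inequality. Suppose that an event $\mc F$, defined in terms of a pair $(S,Z)$, has probability at most $e^{-t}$ when $S$ and $Z$ are drawn independently from their marginal laws. Data processing for the indicator of $\mc F$ shows that, under the joint law,
\begin{equation}\label{eq:fano}
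 \Prob(\mc F)\le\big(\mathrm I(S;Z)+\log2\big)/t.
\end{equation}

\section{Chains of two-sided matrix sketches}\label{sec:chain}

We begin with a statement about matrices. Consider a sequence $z_0,y_0,z_1,y_1,\dots,z_g,y_g$ of Gaussian matrices, of which only the products of neighbors are observed. We will rotate the last matrix while keeping the first matrix and all observations fixed. The resulting change in the joint law is exponentially small in $g$.

\begin{lemma}\label{lem:rot}
Let $Q,Q'\in\R^{N\times k}$ have orthonormal columns. There is an orthogonal matrix $O$ with $OQ=Q'$ and $\|O-I\|_F^2\le2\|Q'-Q\|_F^2$.
\end{lemma}
\begin{proof}
Complete to orthogonal matrices $[Q\ Q_\perp]$ and $[Q'\ Q'_\perp]$. By the polar decomposition, we can choose $Q_\perp'$ such that $Q_\perp^\top Q'_\perp$ is symmetric positive semidefinite. By the CS decomposition, this matrix and $Q^\top Q'$ have the same singular values, apart from those equal to one. If $\sigma_1,\dots,\sigma_k$ are the singular values of $Q^\top Q'$, then
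\[
 \|Q'_\perp-Q_\perp\|_F^2=2\sum_{i=1}^k(1-\sigma_i)\le2\big(k-\tr Q^\top Q'\big)=\|Q'-Q\|_F^2.
\]
Hence $O=Q'Q^\top+Q'_\perp Q_\perp^\top$ has both properties.
\end{proof}

The first half of the next proof is a contracting coupling on the orthogonal group, in the spirit of Oliveira's analysis of Kac's walk~\cite{Oli}. The second half absorbs the remaining discrepancy in a Gaussian shift.

\begin{proposition}\label{prop:chain}
Let $N,D\ge8k$, let $g\ge1$, and let $O\in\R^{N\times N}$ be orthogonal. Let $z_j\in\R^{(N+D)\times k}$ and $y_j\in\R^{(N+D)\times\ell}$, $0\le j\le g$, be independent Gaussian matrices. There are measurable functions $z_j',y_j'$ of these matrices such that $z_0'=z_0$, $y_g'=\diag(O,I_D)\,y_g$,
\begin{equation}\label{eq:products}
 (y_j')^\top z_j'=y_j^\top z_j\quad(0\le j\le g),\qquad (y_{j-1}')^\top z_j'=y_{j-1}^\top z_j\quad(1\le j\le g)
\end{equation}
almost surely, and
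\[
 \KL\big(\mathrm{law}(y',z')\,\|\,\mathrm{law}(y,z)\big)\le\tfrac12\,\ell\,4^{-g}\,\|O-I\|_F^2.
\]
\end{proposition}
\begin{proof}
An overline denotes the first $N$ rows of a matrix, and an underline the last $D$ rows. Set $O_g=O$. For $j=g,\dots,2$, let $Q_j$ be an orthonormal basis of the range of $\overline z_j$. Use Lemma~\ref{lem:rot} to choose, measurably, an orthogonal $O_{j-1}$ with
\[
 O_{j-1}Q_j=O_jQ_j,\qquad \|O_{j-1}-I\|_F^2\le2\|(O_j-I)Q_j\|_F^2.
\]
The matrix $O_j$ depends only on $\overline z_{j+1},\dots,\overline z_g$, and $\E\,Q_jQ_j^\top=(k/N)I$. Since $2k/N\le1/4$, we obtain
\begin{equation}\label{eq:contract}
 \E\|O_1-I\|_F^2\le4^{1-g}\|O-I\|_F^2.
\end{equation}
Put $z_0'=z_0$, and for $j\ge1$ put $z_j'=\diag(O_j,I)z_j$ and $y_j'=\diag(O_j,I)y_j$. Because $O_{j-1}\overline z_j=O_j\overline z_j$ for $j\ge2$, all identities in~\eqref{eq:products} that do not involve $y_0'$ hold.

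To define $y_0'$, let
\[
 F=[\,\underline z_0\ \ \underline z_1\,]\in\R^{D\times2k},\qquad
 W=[\,0\ \ \ \overline y_0^\top(I-O_1)\overline z_1\,]\in\R^{\ell\times2k},\qquad
 H=F(F^\top F)^{-1}W^\top,
\]
and set $\overline y_0'=\overline y_0$ and $\underline y_0'=\underline y_0+H$. The relation $H^\top F=W$ gives the two remaining identities.

Conditionally on the matrices with index larger than $j\ge1$, the matrix $O_j$ is fixed, so $y_j'$ and $z_j'$ are independent and Gaussian. Hence all primed blocks other than $\underline y_0'$ are independent and Gaussian. They determine the corresponding unprimed blocks, successively for $j=g,g-1,\dots$, and therefore they determine $H$. Given these blocks, $\underline y_0'$ is a Gaussian matrix shifted by $H$. By the chain rule, the divergence equals $\frac12\E\|H\|_F^2$. Finally, $F$ is independent of $W$, and $\overline y_0,O_1,\overline z_1$ are independent. Thus~\eqref{eq:gauss} and~\eqref{eq:contract} give
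\[
 \E\|H\|_F^2=\frac{\E\|W\|_F^2}{D-2k-1}=\frac{\ell k\,\E\|O_1-I\|_F^2}{D-2k-1}\le\frac45\,\ell\,4^{-g}\|O-I\|_F^2.\qedhere
\]
\end{proof}

\section{A lower bound for general assemblies}\label{sec:lower}

We now specify the procedures under consideration and construct the tensors on which they fail.

\begin{definition}
An \emph{assembly with $q$ queries} is a measurable, possibly randomized procedure that receives the sketches~\eqref{eq:sketch}, reads at most $q$ entries of the DRMs, and returns a tensor $\hat{\mc T}$ of arbitrary rank. Each entry to be read may depend on the sketches and on the earlier answers.
\end{definition}

STTA is an assembly with no queries, and it remains one after any postprocessing of its output, such as rounding. In this section all modes have size two, $3\le r\le k\le\ell$, and $d\ge C\log\ell$ for a sufficiently large $C$.

\paragraph{Blocks.} Let $h=\lfloor d/4\rfloor$. Consider words $\omega\in\{0,1\}^d$ whose first $h$ and last $h$ letters are zero. To such a word we associate a rank-one tensor $e(\omega)$. Its factors in the first and last $h$ modes equal $(1,1)^\top/\sqrt2$. In any other mode $i$, the factor is $e_0=(1,0)^\top$ if $\omega_i=0$ and $(0,1)^\top$ if $\omega_i=1$. These tensors are orthonormal. Prefixes and suffixes of a given length define orthonormal vectors in the same way.

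Given a position $a$, a gap length $\gamma\ge0$ and a matrix $S$ of size $2^b\times2^b$, we define the \emph{block}
\[
 \sum_{u,v\in\{0,1\}^b}S[u,v]\;e\big(0^{a-1}\,1\,u\,0^{\gamma}\,v\,1\,0\cdots0\big).
\]
All its words have their first $1$ at the \emph{start} $a$ and their last $1$ at the \emph{end} $a+2b+\gamma+1$. Its Frobenius norm is $\|S\|_F$.

\paragraph{Parameters.} Let $g$ be an integer with $0\le g\le\log_2\ell+9$. We choose a size $m=2^b$ and a spacing $s$ as follows. If $r\ge g+3$, let $s=1$ and let $m$ be the largest power of two not exceeding $r/(g+3)$. Otherwise let $m=1$ and $s=\lceil(g+1)/(r-2)\rceil$. In the second case $s\le2(g+1)/(r-2)\le6(g+1)/r$. In both cases,
\begin{equation}\label{eq:param}
 m\Big(2+\Big\lceil\frac{g+1}{s}\Big\rceil\Big)\le r,\qquad m\ge\frac ms\ge\frac{r}{6(g+3)},\qquad s\le g+1.
\end{equation}
Let $D$ be the power of two with $8k\le D<16k$, and write $2D=2^B$.

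\paragraph{The hard tensors.} The \emph{mask} $\mc A_0$ is the block with matrix $I_{2D}$, start $h+1$ and end $d-h$. For $p=1,\dots,J$, let $\mc A_p$ be the block with an orthogonal matrix $S_p\in\R^{m\times m}$, gap length $g$ and start $a_p=h+B+2+(p-1)s$. Here $J$ is the largest integer for which $\mc A_J$ ends before position $d-h-B$, so that these blocks lie within the gap of the mask. Their intervals may overlap. Since $B,b,g=O(\log\ell)$, a sufficiently large $C$ ensures
\begin{equation}\label{eq:J}
 J\ge\frac{d-2h-2B-2b-g-4}{s}\ge\frac{d}{4s}\ge250.
\end{equation}
For $S=(S_1,\dots,S_J)$ we set
\[
 \mc T_S=\mc A_0+\mc A_1+\cdots+\mc A_J.
\]

At a cut $\mu$, call a block \emph{waiting} if it starts after $\mu$, \emph{finished} if it ends at or before $\mu$, and \emph{active} otherwise. The words of waiting blocks have the zero prefix, and those of finished blocks have the zero suffix. The starts of the blocks are distinct, and so are the ends. Hence a nonzero prefix or suffix identifies its block. It follows that the terms of
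\begin{equation}\label{eq:split}
 \mc T_S^{\le\mu}=\Big(\sum_{p\text{ waiting}}\mc A_p\Big)^{\le\mu}+\Big(\sum_{p\text{ finished}}\mc A_p\Big)^{\le\mu}+\sum_{p\text{ active}}\mc A_p^{\le\mu}
\end{equation}
have mutually orthogonal column spaces and mutually orthogonal row spaces, where each active block counts as one term. The first two terms have rank at most one.

\begin{lemma}\label{lem:rank}
For every $S$ we have $0<\tau_r(\mc T_S)^2\le2D<32k$.
\end{lemma}
\begin{proof}
A block with $p\ge1$ is active when $j=\mu-a_p$ lies between $0$ and $2b+g$. By counting prefixes or suffixes, its unfolding has rank at most $2^j$ for $j<b$, at most $m$ for $b\le j\le b+g$, and at most $2^{2b+g-j}$ for $j>b+g$. Different blocks have different values of $j$, all congruent modulo $s$. By~\eqref{eq:param}, the TT rank of $\mc T_S-\mc A_0$ is at most
\[
 2+2(m-1)+m\lceil(g+1)/s\rceil\le r.
\]
Hence $\tau_r(\mc T_S)^2\le\|\mc A_0\|_F^2=2D$. At a cut in the gap of the mask, \eqref{eq:split} shows that the unfolding has rank at least $2D>r$.
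\end{proof}

\subsection{Error analysis}

Call $Y_\mu$ \emph{short} if $\mu<h$, and $X_\mu$ \emph{short} if $\mu>d-h$. All other DRMs are \emph{long}. We give the short DRMs to the assembly for free. Let $Z$ consist of the short DRMs and all sketches of $\mc T_S$, and let $\Prob_S$ be its law.

\begin{proposition}\label{prop:kl}
Let $g\ge1$. If $S$ and $S'$ differ only in their $p$th components, then
\[
 \KL(\Prob_S\,\|\,\Prob_{S'})\le\tfrac12\,\ell\,4^{-g}\,\|S_p-S_p'\|_F^2.
\]
\end{proposition}
\begin{proof}
Write $\mc T=\mc T_S$ and $\mc T'=\mc T_{S'}$. We construct nearly Gaussian DRMs $X',Y'$ with which $\mc T'$ has exactly the sketches that $\mc T$ has with $X,Y$.

\emph{Inside the gap.} Let $\alpha=a_p+b$ and $\beta=\alpha+g$. For $\alpha\le\mu\le\beta$, let the columns of $L_\mu$ be the $m$ prefix vectors of $\mc A_p$, followed by the $2D$ prefix vectors of $\mc A_0$, each group ordered by $u$. Define $R_\mu$ likewise from the suffix vectors, ordered by $v$. Both matrices have orthonormal columns, and $L_\mu=L_{\mu-1}\otimes e_0$ for $\mu>\alpha$. With $\Sigma=\diag(S_p,I_{2D})$ and $\mc N=\mc T-\mc A_p-\mc A_0$, we have
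\begin{equation}\label{eq:local}
 \mc T^{\le\mu}=L_\mu\Sigma R_\mu^\top+\mc N^{\le\mu},\qquad L_\mu^\top\mc N^{\le\mu}=0,\qquad\mc N^{\le\mu}R_\mu=0.
\end{equation}
The same holds for $\mc T'$, with $\Sigma'=\diag(S_p',I_{2D})$ and the same $\mc N$.

The matrices $y_\mu=L_\mu^\top Y_\mu$ and $z_\mu=\Sigma R_\mu^\top X_\mu$ are independent and Gaussian. They are also independent of the complementary parts $(I-L_\mu L_\mu^\top)Y_\mu$ and $(I-R_\mu R_\mu^\top)X_\mu$. By~\eqref{eq:local},
\begin{align*}
 \Omega_\mu&=y_\mu^\top z_\mu+Y_\mu^\top\mc N^{\le\mu}X_\mu&&(\alpha\le\mu\le\beta),\\
 \Psi_\mu&=(y_{\mu-1}^\top z_\mu)\otimes e_0+(Y_{\mu-1}^\top\otimes I)\,\mc N^{\le\mu}X_\mu&&(\alpha<\mu\le\beta),
\end{align*}
and the terms containing $\mc N$ depend only on the complementary parts.

Apply Proposition~\ref{prop:chain} with $N=m+D$, with $O=\diag(S_p'S_p^\top,I_D)$, and with indices shifted by $\alpha$. For $\alpha\le\mu\le\beta$, define $Y_\mu'$ and $X_\mu'$ by keeping the complementary parts and requiring
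\[
 L_\mu^\top Y_\mu'=y_\mu',\qquad\Sigma'R_\mu^\top X_\mu'=z_\mu'.
\]
By~\eqref{eq:products}, the sketches displayed above do not change when $(\mc T,X,Y)$ is replaced by $(\mc T',X',Y')$.

\emph{Outside the gap.} The conditions $z_\alpha'=z_\alpha$ and $y_\beta'=\Sigma'\Sigma^\top y_\beta$ mean that $X_\alpha'=VX_\alpha$ and $Y_\beta'=UY_\beta$, where
\[
 V=I+R_\alpha\big((\Sigma')^\top\Sigma-I\big)R_\alpha^\top,\qquad U=I+L_\beta\big(\Sigma'\Sigma^\top-I\big)L_\beta^\top.
\]
These matrices are deterministic and orthogonal. By~\eqref{eq:local}, they satisfy $(\mc T')^{\le\alpha}V=\mc T^{\le\alpha}$ and $U^\top(\mc T')^{\le\beta}=\mc T^{\le\beta}$. Set
\[
 X_\mu'=(I\otimes V)X_\mu,\quad Y_\mu'=Y_\mu\quad(\mu<\alpha),\qquad
 X_\mu'=X_\mu,\quad Y_\mu'=(U\otimes I)Y_\mu\quad(\mu>\beta).
\]
Then $(\mc T')^{\le\mu}X_\mu'=\mc T^{\le\mu}X_\mu$ for $\mu\le\alpha$. This preserves $\Omega_\mu$ for $\mu<\alpha$ and $\Psi_\mu$ for $\mu\le\alpha$. Likewise, $(Y_\mu')^\top(\mc T')^{\le\mu}=Y_\mu^\top\mc T^{\le\mu}$ for $\mu\ge\beta$. This preserves $\Omega_\mu$ and $\Psi_\mu$ for $\mu>\beta$. No short DRM has changed, because $h<\alpha$ and $\beta<d-h$.

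\emph{Comparison of the laws.} Fix the tensor $\mc T'$ and consider the map from the DRMs to $Z$. It sends the law of $(X',Y')$ to $\Prob_S$ and the Gaussian law to $\Prob_{S'}$. All parts of $(X',Y')$ other than $(y',z')$ are independent, Gaussian, and independent of $(y',z')$. The claim now follows from data processing, Proposition~\ref{prop:chain} and $\|O-I\|_F=\|S_p-S_p'\|_F$.
\end{proof}

Next we show that queries to the long DRMs are of little use. The \emph{simulated run} of an assembly answers each new query to a long DRM by a fresh standard normal variable, and all other queries truthfully. Its output is a randomized function of $Z$.

\begin{lemma}\label{lem:query}
For every $S$ and every assembly with $q\le2^{d/10}$ queries, the outputs of the true and the simulated run on $\mc T_S$ have total variation distance at most $1/20$.
\end{lemma}
\begin{proof}
Let $K=2^h$. Since $d$ is large, $q\le2^{d/10}\le\sqrt K\le K/2$. Split the entries of each long $Y_\mu$ into groups of $K$ entries that differ only in the indices of the first $h$ modes. Split each long $X_\mu$ in the same way, using the last $h$ modes. The entries of $\mc T_S$ do not depend on these indices. Hence the sketches depend on the long DRMs only through the group sums $\sqrt K\sigma_1,\dots,\sqrt K\sigma_M$. The $\sigma_i$ are standard normal and $M\le\ell\,2^{d+1}$. From $\E\,e^{\sigma_i^2/4}=\sqrt2$ and Jensen's inequality,
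\[
 \E\max_i\sigma_i^2\le4\log(\sqrt2M)\le6d.
\]

Condition on the group sums, the short DRMs and the internal randomness of the assembly. We may assume that no entry is read twice. Suppose that the next query falls in group $i$, of which $j$ entries with sum $t$ have been read. In the true run, the answer is normal with mean and variance
\[
 \xi=\frac{\sqrt K\sigma_i-t}{K-j},\qquad v=1-\frac1{K-j}\ge\frac12.
\]
Since $K-j\ge K/2$,
\[
 \KL\big(\mathrm N(0,1)\,\|\,\mathrm N(\xi,v)\big)=\frac12\Big(\frac{1+\xi^2}{v}-1+\log v\Big)\le\xi^2+1-v\le\frac{8\sigma_i^2}{K}+\frac{8t^2}{K^2}+\frac2K.
\]
In the simulated run, $|t|$ is at most the sum of the absolute values of $q$ standard normal variables, so $\E\,t^2\le q^2\le K$. By the chain rule, the divergence of the simulated run from the true run is at most $q(48d+10)/K\le58d\,2^{-d/10}$. For large $d$, Pinsker's inequality gives the claim.
\end{proof}

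The last ingredient is a standard concentration estimate, which we prove in order to fix the constant.

\begin{lemma}\label{lem:ball}
Let $S_1,\dots,S_J$ be independent Haar distributed orthogonal $m\times m$ matrices. For fixed matrices $W_1,\dots,W_J$,
\[
 \Prob\Big(\sum_{p=1}^J\|W_p-S_p\|_F^2\le\frac{Jm}2\Big)\le e^{-Jm^2/12}.
\]
\end{lemma}
\begin{proof}
Realize $S_1$ as the polar factor of a Gaussian matrix $G=S_1|G|$. Then $S_1$ is independent of $|G|$, and $\E|G|=\lambda I$ for a scalar $\lambda>0$. H\"older's inequality gives
\[
 m^2=\E\tr|G|^2\le(\E\tr|G|)^{2/3}(\E\tr|G|^4)^{1/3}=(\lambda m)^{2/3}\big(m^2(2m+1)\big)^{1/3},
\]
so $\lambda^2\ge m/3$. Since $S_1=\E[G\mid S_1]/\lambda$, Jensen's inequality yields $\E\exp\langle W,S_1\rangle\le\exp(3\|W\|_F^2/(2m))$ for every $W$. Consequently, $\Delta=\sum_p(2\langle W_p,S_p\rangle-\|W_p\|_F^2)$ satisfies $\E\,e^{m\Delta/6}\le1$. The event in question is $\Delta\ge Jm/2$, and Markov's inequality concludes the proof.
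\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $3\le r\le k\le\ell$ and $d\ge C\log\ell$, let all modes have size two, and let the DRMs be independent and Gaussian. For every assembly with at most $2^{d/10}$ queries, there is a tensor $\mc T$ of TT rank at most $33k$, with $\tau_r(\mc T)>0$, such that
\[
 \|\hat{\mc T}-\mc T\|_F^2\ \ge\ \frac{d\,r}{1536\,k\,\big(12+\log_2(\ell/r)\big)}\;\tau_r(\mc T)^2
\]
with probability at least $9/10$.
\end{theorem}
\begin{proof}
Take $g=\lceil\log_2(\ell/r)\rceil+8$. Then $2^g\ge256\,\ell/r$ and $2^g\ge256(g+3)/11$. Together with~\eqref{eq:param}, this gives
\[
 4^g\ge5400\,(g+3)\,\ell/r\ge900\,\ell/m.
\]
Draw $S_1,\dots,S_J$ independently from the Haar measure. Let $S^{(p)}$ be obtained from $S$ by replacing $S_p$ with an independent copy $S_p'$, so that $\E\|S_p-S_p'\|_F^2=2m$. Using the independence of the $S_p$, then the convexity of $\KL$, and then Proposition~\ref{prop:kl}, we find
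\[
 \mathrm I(S;Z)\le\sum_{p=1}^J\mathrm I\big(S_p;Z\mid(S_i)_{i\ne p}\big)\le\sum_{p=1}^J\E\KL(\Prob_S\,\|\,\Prob_{S^{(p)}})\le Jm\,\ell\,4^{-g}\le\frac{Jm^2}{900}.
\]
By data processing, the same bound holds with $Z$ replaced by the output $\hat{\mc T}$ of the simulated run.

Let $W_p[u,v]$ be the coefficient of $\hat{\mc T}$ at the word of $\mc A_p$ indexed by $(u,v)$. All these words are distinct, so $\|\hat{\mc T}-\mc T_S\|_F^2\ge\sum_p\|W_p-S_p\|_F^2$. Lemma~\ref{lem:ball}, \eqref{eq:fano} and~\eqref{eq:J} show that, in the simulated run,
\[
 \Prob\big(\|\hat{\mc T}-\mc T_S\|_F^2\le Jm/2\big)\le\frac{Jm^2/900+\log2}{Jm^2/12}\le\frac1{75}+\frac{12\log2}{250}<\frac1{20}.
\]
By Lemma~\ref{lem:query}, the probability is at most $1/10$ in the true run. This is an average over $S$, so the bound holds for some fixed $S$. Take $\mc T=\mc T_S$. Its TT rank is at most $r+2D\le33k$, and $0<\tau_r(\mc T)^2<32k$ by Lemma~\ref{lem:rank}. Finally, \eqref{eq:param} and~\eqref{eq:J} give
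\[
 \frac{Jm}2\ge\frac{dm}{8s}\ge\frac{dr}{48(g+3)},\qquad g+3\le12+\log_2(\ell/r).\qedhere
\]
\end{proof}

\begin{remark}
The theorem extends to all mode sizes $n_\mu\ge2$: pad $\mc T$ with zeros and treat the unused entries of the DRMs as internal randomness of the assembly. It also covers DRMs whose numbers of columns vary with $\mu$ and are bounded by $k$ and $\ell$, because an assembly may ignore columns. Reversing the order of the modes exchanges the roles of the two sides.
\end{remark}

\section{Attainable errors}\label{sec:upper}

In this section we compare Theorem~\ref{thm:main} with the errors of two particular assemblies. The first is that of STTA, and the second reads the DRMs in full.

\subsection{The STTA assembly}

Let $P_\mu=\mc T^{\le\mu}X_\mu\Omega_\mu^\dagger Y_\mu^\top$, and let $\Pi_\mu$ be the orthogonal projector onto the range of $\mc T^{\le\mu}X_\mu$. We let both act on the first $\mu$ modes of a tensor, and we write $\Pi_\mu^\perp=I-\Pi_\mu$. It is shown in~\cite[\S3.1]{KVV} that STTA returns
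\begin{equation}\label{eq:stta}
 \tilde{\mc T}=P_1P_2\cdots P_{d-1}\mc T.
\end{equation}
We split $P_\mu$ into $\Pi_\mu$ and a term of mean zero, as in the analysis of the matrix case in~\cite{TYUC}.

\begin{lemma}\label{lem:step}
Fix $X_\mu$ and take expectations over $Y_\mu$. If $\ell\ge k+2$, then $\E P_\mu=\Pi_\mu$. If $\ell>3k$, then all fixed tensors $\mc A,\mc B$ satisfy
\[
 \E\|\mc B-P_\mu\mc A\|_F^2\le\|\mc B-\mc A\|_F^2+2\|\Pi_\mu^\perp\mc B\|_F^2.
\]
\end{lemma}
\begin{proof}
We drop the index $\mu$. Write $\mc T^{\le\mu}X=QR$, where $Q$ has at most $k$ orthonormal columns and $R$ has full row rank. Almost surely $Y^\top Q$ has full column rank. Then $(Y^\top QR)^\dagger=R^\dagger(Y^\top Q)^\dagger$, and
\[
 P=\Pi+Q(Y^\top Q)^\dagger Y^\top\Pi^\perp.
\]
The matrices $Y^\top Q$ and $Y^\top\Pi^\perp$ are independent. By~\eqref{eq:gauss}, the second term has mean zero and $\E\|(P-\Pi)\mc A\|_F^2\le\frac{k}{\ell-k-1}\|\Pi^\perp\mc A\|_F^2$. For $\ell>3k$ this gives
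\[
 \E\|\mc B-P\mc A\|_F^2\le\|\Pi(\mc B-\mc A)\|_F^2+\|\Pi^\perp\mc B\|_F^2+\tfrac12\|\Pi^\perp\mc A\|_F^2.
\]
The last term is at most $\|\Pi^\perp(\mc B-\mc A)\|_F^2+\|\Pi^\perp\mc B\|_F^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the DRMs be independent and Gaussian, with $k\ge r+2$ and $\ell>3k$. For every tensor $\mc T$, with arbitrary mode sizes,
\[
 \E\|\tilde{\mc T}-\mc T\|_F^2\le\Big(6+\frac{8(d-1)r}{k-r-1}\Big)\tau_r(\mc T)^2.
\]
\end{theorem}
\begin{proof}
Let $\mc T_*$ be a best approximation of TT rank at most $r$, and write $\tau=\tau_r(\mc T)$. Let $V_\mu$ be an orthonormal basis of the row space of $\mc T_*^{\le\mu}$. Let $\Theta_\mu$ apply $V_\mu V_\mu^\top$ to the last $d-\mu$ modes of a tensor, and set $\Theta_d=I$. The range of $V_\mu$ is contained in that of $I\otimes V_{\mu+1}$, so the ranges of the $\Theta_\mu$ increase with $\mu$. Hence the differences $\Lambda_\mu=\Theta_{\mu+1}-\Theta_\mu$ are mutually orthogonal projectors with sum $I-\Theta_1$. Since $\Theta_\mu\mc T_*=\mc T_*$, we have $\|(I-\Theta_\mu)\mc T\|_F\le\tau$.

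With $A=\mc T^{\le\mu}$, $V=V_\mu$ and $X=X_\mu$, we have almost surely
\[
 AX(V^\top X)^\dagger V^\top=AVV^\top+A(I-VV^\top)X(V^\top X)^\dagger V^\top.
\]
The left-hand side is annihilated by $\Pi_\mu^\perp$, and $(I-VV^\top)X$ is independent of $V^\top X$. As in~\cite{HMT}, it follows from~\eqref{eq:gauss} that
\begin{equation}\label{eq:range}
 \E\|\Pi_\mu^\perp\Theta_\mu\mc T\|_F^2\le\delta:=\frac{r\,\tau^2}{k-r-1}.
\end{equation}

Put $\mc T_d=\mc T$ and $\mc T_\mu=P_\mu\mc T_{\mu+1}$, so that $\mc T_1=\tilde{\mc T}$. Define
\[
 \phi_\mu=\E\|\Theta_\mu(\mc T-\mc T_\mu)\|_F^2,\qquad\psi_\mu=\E\|(I-\Theta_\mu)\mc T_\mu\|_F^2.
\]
The operators $P_\mu$ and $\Theta_\mu$ act on different modes and therefore commute. Moreover, $\mc T_{\mu+1}$ is independent of $(X_\mu,Y_\mu)$. We apply Lemma~\ref{lem:step} conditionally, first with $(\mc A,\mc B)=(\Theta_\mu\mc T_{\mu+1},\Theta_\mu\mc T)$ and then with $(\mc A,\mc B)=((I-\Theta_\mu)\mc T_{\mu+1},0)$. With~\eqref{eq:range}, this gives
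\[
 \phi_\mu\le\phi_{\mu+1}-\E\|\Lambda_\mu(\mc T-\mc T_{\mu+1})\|_F^2+2\delta,\qquad
 \psi_\mu\le\psi_{\mu+1}+\E\|\Lambda_\mu\mc T_{\mu+1}\|_F^2.
\]
Since $\|\Lambda_\mu\mc T_{\mu+1}\|_F^2\le2\|\Lambda_\mu\mc T\|_F^2+2\|\Lambda_\mu(\mc T-\mc T_{\mu+1})\|_F^2$, we obtain
\[
 2\phi_\mu+\psi_\mu\le2\phi_{\mu+1}+\psi_{\mu+1}+2\|\Lambda_\mu\mc T\|_F^2+4\delta.
\]
Summing over $\mu$ and using $\phi_d=\psi_d=0$ yields $2\phi_1+\psi_1\le2\tau^2+4(d-1)\delta$. Therefore
\[
 \E\|\mc T-\tilde{\mc T}\|_F^2\le\phi_1+2\psi_1+2\tau^2\le6\tau^2+8(d-1)\delta.\qedhere
\]
\end{proof}

For $k>2r$ the factor is $O(1+dr/k)$. The product $dr$ plays the same role here as in the rank bound of~\cite{MWZ}. The tensors of Section~\ref{sec:lower} show that STTA attains this order, with no logarithm.

\begin{proposition}\label{prop:stta}
Under the assumptions of Theorem~\ref{thm:main}, and for $\ell\ge k+2$, there is a tensor $\mc T$ with $\tau_r(\mc T)>0$ and
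\[
 \E\|\tilde{\mc T}-\mc T\|_F\ge\frac{15}{16}\Big(1+\frac{dr}{768\,k}\Big)^{1/2}\tau_r(\mc T).
\]
\end{proposition}
\begin{proof}
Take $\mc T=\mc T_S$ with $g=0$ and all $S_p=I$. Then $s=1$, $m\ge r/6$ and $J\ge d/4$. By~\eqref{eq:stta}, independence and Lemma~\ref{lem:step}, we have $\E\tilde{\mc T}=\overline\Pi_1\cdots\overline\Pi_{d-1}\mc T$ with $\overline\Pi_\mu=\E\,\Pi_\mu$.

The columns of $\mc T^{\le\mu}X_\mu$ are independent centered normal vectors with covariance $\Gamma_\mu=\mc T^{\le\mu}(\mc T^{\le\mu})^\top$. Hence $\overline\Pi_\mu$ commutes with every orthogonal matrix that commutes with $\Gamma_\mu$. It therefore acts on each eigenspace of $\Gamma_\mu$ as a scalar in $[0,1]$. Within each term of~\eqref{eq:split} all nonzero singular values are equal, so the column space of the term lies in one eigenspace. Thus $\overline\Pi_\mu$ multiplies each active block, each waiting block, and the sum of the finished blocks by a scalar in $[0,1]$.

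A block that is finished at $\mu$ is also finished at $\mu+1$. Downward induction now shows that $\overline\Pi_\mu\cdots\overline\Pi_{d-1}\mc T$ is a combination of the blocks with coefficients in $[0,1]$, that the finished blocks have equal coefficients, and that no coefficient increases as $\mu$ decreases.

At the cut $\mu=a_p+b$, the nonzero singular values of $\mc A_p^{\le\mu}$ and $\mc A_0^{\le\mu}$ all equal one. The corresponding eigenspace has dimension at least $2D\ge16k$, while $\tr\overline\Pi_\mu\le k$. The scalar on this eigenspace is thus at most $1/16$. Hence every block, including the mask, has coefficient at most $1/16$ in $\E\tilde{\mc T}$, and
\[
 \E\|\tilde{\mc T}-\mc T\|_F\ge\|\E\tilde{\mc T}-\mc T\|_F\ge\tfrac{15}{16}(2D+Jm)^{1/2}.
\]
The claim follows from Lemma~\ref{lem:rank} and $Jm\ge dr/24$.
\end{proof}

\subsection{Assembly with the full DRMs}

A procedure that knows the DRMs can sketch a candidate and compare the result with the data. We consider
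\begin{equation}\label{eq:fit}
 \hat{\mc T}\in\operatorname*{arg\,min}_{\mc A\text{ of TT rank}\,\le r}\ \sum_{\mu=1}^{d-1}\big\|\Omega_\mu-Y_\mu^\top\mc A^{\le\mu}X_\mu\big\|_F.
\end{equation}
This is not an efficient method. It serves to show how much the sketches and the DRMs determine together. The net in the following proof is of the kind used by Rauhut, Schneider and Stojanac~\cite{RSS}.

\begin{theorem}\label{thm:full}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $n=\max_\mu n_\mu$ and $0<\varepsilon<1$. Let the DRMs be independent and Gaussian, with
\[
 \ell\ge k\ge C\varepsilon^{-2}nr^2\log(d/\varepsilon).
\]
For each fixed $\mc T$, with probability at least $1-e^{-d}$, the minimum in~\eqref{eq:fit} is attained and every minimizer satisfies $\|\hat{\mc T}-\mc T\|_F\le(1+\varepsilon)\tau_r(\mc T)$.
\end{theorem}
\begin{proof}
Let $\theta=\varepsilon/15$. The objective in~\eqref{eq:fit} is a multiple of $\nu(\mc T-\mc A)$, where $\nu$ is the seminorm
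\[
 \nu(\mc B)=\frac1{(d-1)\sqrt{k\ell}}\sum_{\mu=1}^{d-1}\|Y_\mu^\top\mc B^{\le\mu}X_\mu\|_F.
\]

\emph{A fixed tensor.} For $\|\mc B\|_F=1$, the number $\nu(\mc B)$ is the average of the products $\xi_\mu\zeta_\mu$, where
\[
 \xi_\mu=\frac{\|\mc B^{\le\mu}X_\mu\|_F}{\sqrt k},\qquad\zeta_\mu=\frac{\|Y_\mu^\top\mc B^{\le\mu}X_\mu\|_F}{\sqrt\ell\,\|\mc B^{\le\mu}X_\mu\|_F}.
\]
By~\cite[Theorem~6.3.2]{Ver}, there is an absolute $c_0>0$ such that every matrix $M\ne0$ and a Gaussian vector $x$ satisfy $\E\exp\big(c_0(\|Mx\|_2-\|M\|_F)^2/\|M\|_2^2\big)\le2$. We apply this to the vectorized $Y_\mu$, conditionally on $X_\mu$, and then to the vectorized $X_\mu$. For $w_\mu=(\xi_\mu-1)^2+(\zeta_\mu-1)^2$ we obtain $\E\,e^{c_0kw_\mu}\le4$. The $w_\mu$ are independent, so their average $w$ exceeds $\theta^2/4$ with probability at most $(4e^{-c_0k\theta^2/4})^{d-1}$. Since $|\xi_\mu\zeta_\mu-1|\le\sqrt{2w_\mu}+w_\mu/2$, we have $|\nu(\mc B)-1|\le\sqrt{2w}+w/2$. Apart from an event of the stated probability, any fixed $\mc B$ thus satisfies
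\begin{equation}\label{eq:conc}
 (1-\theta)\|\mc B\|_F\le\nu(\mc B)\le(1+\theta)\|\mc B\|_F.
\end{equation}

\emph{A net.} Let $\mc K$ be the set of tensors of TT rank at most $2r$ and norm at most one. By left orthogonalization and padding with zeros, $\mc K$ consists exactly of the tensor trains with representation ranks $2r$ whose cores have left unfoldings of spectral norm at most one. For each core, take a $(\theta/d)$-net of this unit ball with at most $(3d/\theta)^{4nr^2}$ points. The resulting tensors form a set $\mc K'\subset\mc K$ of size at most $(3d/\theta)^{4dnr^2}$. By replacing one core at a time, we can write every $\mc A\in\mc K$ as
\begin{equation}\label{eq:net}
 \mc A=\mc A'+\frac\theta d\sum_{\mu=1}^d\mc B_\mu,\qquad\mc A'\in\mc K',\quad\mc B_\mu\in\mc K.
\end{equation}
Let $\mc T_*$ be a best approximation of TT rank at most $r$, and put $\mc E=\mc T-\mc T_*$ and $\tau=\|\mc E\|_F$. For large $C$, a union bound shows that, with probability at least $1-e^{-d}$, the estimate~\eqref{eq:conc} holds for $\mc E$ and for all tensors $\mc A'$ and $\mc E-4\tau\mc A'$ with $\mc A'\in\mc K'$. We work on this event.

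\emph{The minimizer.} By~\eqref{eq:net}, the finite number $\nu_*=\sup_{\mc K}\nu$ satisfies $\nu_*\le1+\theta+\theta\nu_*$, so $\nu_*\le2$. In~\eqref{eq:net} we therefore have $\|\mc A-\mc A'\|_F\le\theta$ and $\nu(\mc A-\mc A')\le2\theta$. It follows that $\nu(\mc A)\ge(1-4\theta)\|\mc A\|_F$ for all $\mc A$ of TT rank at most $2r$. The objective is thus coercive on its closed domain, and a minimizer exists.

Every minimizer satisfies $\nu(\mc T-\hat{\mc T})\le\nu(\mc E)\le(1+\theta)\tau$. Hence
\[
 \|\hat{\mc T}-\mc T_*\|_F\le\frac{2(1+\theta)\tau}{1-4\theta}\le4\tau,
\]
and $\mc T-\hat{\mc T}=\mc E-4\tau\mc A$ for some $\mc A\in\mc K$. With $\mc A'$ from~\eqref{eq:net},
\[
 (1+\theta)\tau\ge\nu(\mc E-4\tau\mc A')-8\theta\tau\ge(1-\theta)\|\mc T-\hat{\mc T}\|_F-12\theta\tau.
\]
The claim follows because $(1+13\theta)/(1-\theta)\le1+\varepsilon$.
\end{proof}

\section{Conclusions}

We have bounded what can be gained by changing the assembly phase of STTA with independent Gaussian DRMs. Suppose that $r\ge3$, $k>2r$, $\ell>3k$ and $d\ge C\log\ell$. Then the worst-case squared error ratio of STTA is of order $1+dr/k$, and no assembly with at most $2^{d/10}$ queries reduces the term $dr/k$ by more than a factor of order $\log(2\ell/r)$. In particular, $\sqrt d$ is the optimal order of the approximation constant in this class when $\ell=O(r)$. For fixed rank and mode size, the same sketches with only $O(\log d)$ columns determine a nearly best approximation once the DRMs are known in full.

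The lower bound is asymptotic, and we have not optimized its constants. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed, or whether a better assembly gains it. The proof requires $r\ge3$ and independent DRMs at different cuts. It does not cover the nested TT DRMs of~\cite{KVV}, which an assembly can contract with a candidate at low cost.

\end{document}
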